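# Gradient Descent on the Squared Hinge Loss Can Generalize like the Worst Linear Separator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the test error of gradient descent (GD) on linearly separable data, for the squared hinge loss and other smooth losses that vanish beyond a fixed margin. With $n$ samples in $\mathbb R^d$, the max-margin classifier in any fixed quadratic norm has expected error at most $d/(n+1)$. We prove that for every $d\ge3$, the limit of zero-initialized GD has worst-case expected error
$$(1+o(1))\left\lfloor \frac{d-1}{2}\right\rfloor\frac{\ln(n/d)}{n}\qquad\text{as } n/d\to\infty .$$
This matches the worst classifier that separates the sample, including the leading constant. The lower bound holds even when the step sizes are tuned on the test error over the whole stable range. In our example, the GD solution maximizes the margin in a sample-dependent norm that is arbitrarily close to the Euclidean one. A second example, for $d\ge 6$, has inverse-polynomial margin and shows that the best iterate in hindsight still has expected error $\Omega(d\ln(n/d)/n)$.

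## 1 Introduction

A separable training set admits infinitely many linear classifiers with no training error, and the optimizer determines which one is returned. For losses with an exponential tail, GD converges in direction to the max-margin classifier [1], whose worst-case test error is optimal up to a constant [2, 3].

Vaswani et al. [4] propose to understand other optimizers through norms as well. Their Lemma 2 states that every separator maximizes the margin in some quadratic norm. They also consider the squared hinge loss, give two-point examples intended to show that GD can miss the max-margin solution, and restore that solution by projecting onto a ball whose radius is the inverse margin.

This leaves two questions. How much test error can the projection save? And does the norm attached to an optimizer predict how well it generalizes? We answer the first exactly to leading order. The same example shows that an almost Euclidean norm is compatible with the worst error that a separator can have.

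### 1.1 Background and Contributions

**Generalization of linear separators**: Every separator of the sample has expected error $O(d\ln(n/d)/n)$ [2]. Kontorovich and Larsen [5], with a construction close to one of Zhivotovskiy and Hanneke [6], show that some separator attains this order. They place rare points in orthogonal planes and select a classifier, using knowledge of the distribution, to err on points absent from the sample. Such a bound does not apply to any particular training method. A logarithmic loss for a particular method is known for AdaBoost, with an adversarial weak learner [7].

In Section 2.1, we show that GD finds a worst-case separator by itself. It is deterministic, ignores the order of the sample, and has no ties to break. We borrow the arrangement of rare points in orthogonal planes from [5, 6]. The new ingredient is a mechanism that makes the dynamics stop on the wrong side of an absent point (Section 3).

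**Implicit bias and early stopping**: For strictly decreasing losses with heavier tails, GD need not converge to the max-margin direction [8, 9]. Test-error bounds for GD on separable data are given in [10, 11] in terms of the margin and the number of iterations. They do not determine the worst-case rate in $d$ and $n$. In stochastic convex optimization, specially designed losses show that implicit regularization can fail to explain generalization [12] and that GD can overfit [13].

Our lower bounds concern a standard loss and the classification error. In Section 2.2, we show that the logarithmic factor survives arbitrary early stopping, on data that GD separates in polynomially many iterations.

## 2 Under-parameterized linear classification

We absorb labels into features and write $z=yx\in\mathbb R^d$. A distribution $\mathcal D$ is *separable* if some $w^\circ$ satisfies $\langle w^\circ,z\rangle>0$ almost surely. The test error is $\operatorname{err}(w)=\Pr_{z\sim\mathcal D}[\langle w,z\rangle\le0]$. For a finitely supported $\mathcal D$, the normalized margin is
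$$\gamma=\max_{\|w\|=1}\frac{\min_z\langle w,z\rangle}{\max_z\|z\|},$$
with $z$ ranging over the support. The sample $z_1,\dots,z_n$ is i.i.d. from $\mathcal D$, and we write $m=n/d$.

A *smooth hinge-type loss* has the form $\ell(x)=\int_0^{1-x}\psi$, where $\psi$ is nondecreasing, 1-Lipschitz, zero on $(-\infty,0]$ and positive on $(0,\infty)$. The choice $\psi(\rho)=\max\{\rho,0\}$ gives the squared hinge loss, and clipping it gives the Huberized hinge loss. The objective
$$f(w)=\frac1n\sum_{i=1}^n\ell(\langle w,z_i\rangle)$$
is convex and $L$-smooth, with $L=\lambda_{\max}(\frac1n\sum_i z_iz_i^{\mathsf T})$. GD starts at $w_0=0$ and sets $w_{t+1}=w_t-\eta_t\nabla f(w_t)$.

A step-size schedule $\eta$ is *admissible* if
$$0<\eta_t\le 2/L\qquad\text{and}\qquad\sum_t\eta_t(2-L\eta_t)=\infty .$$
This includes every constant step size in $(0,2/L)$. By the Krasnosel'skii–Mann theorem [14], the iterates then converge to a minimizer $w_\infty$ of $f$, so $\langle w_\infty,z_i\rangle\ge1$ for all $i$. We write $\inf_\eta$ for the infimum over admissible schedules, taken after the sample is drawn.

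For a positive definite $P$, the *maximum $P$-margin solution* $w_P$ minimizes $w^{\mathsf T}P^{-1}w$ subject to $\langle w,z_i\rangle\ge1$ for all $i$. It is determined by at most $d$ support vectors. If $P$ does not depend on the sample, the leave-one-out argument of [2] therefore gives
$$\mathbb E\operatorname{err}(w_P)\le \frac d{n+1}.\tag{1}$$

### 2.1 Generalization at convergence

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every smooth hinge-type loss, $d\ge3$, $n\ge Cd$ and $\kappa>1$, there is a finitely supported separable distribution on $\mathbb R^d$ such that*
$$\mathbb E\Big[\inf_\eta\operatorname{err}(w_\infty)\Big]\ \ge\ \left\lfloor\frac{d-1}2\right\rfloor\frac{\ln m-2\ln\ln m-C}{n}.$$
*Moreover, with probability at least $1-2^{-n}$, the limit under every admissible schedule has the direction of $w_P$ for some $P$ with condition number at most $\kappa$.*

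No method that separates the sample can do worse to leading order. The next proposition combines the counting method of Clarkson and Shor [15] with a large ghost sample as in [16]. We claim no novelty for it and prove it in Appendix B for completeness.

**Proposition 1.** *There is an absolute constant $C$ such that, for $d\ge3$, $n\ge Cd$ and every separable distribution,*
$$\mathbb E\Big[\sup\{\operatorname{err}(w):\langle w,z_i\rangle>0\text{ for all }i\}\Big]\ \le\ \frac{\lfloor (d-1)/2\rfloor\ln m+Cd\ln\ln m}{n}.$$

Together these results give, for any rule that selects admissible step sizes,
$$\sup_{\mathcal D}\ \mathbb E\operatorname{err}(w_\infty)=\frac{\lfloor (d-1)/2\rfloor\ln m+O(d\ln\ln m)}{n}.$$
The condition $d\ge3$ is necessary, since for $d\le 2$ every separator has expected error $O(1/n)$ [5].

Comparing with (1) shows that the projection of [4] improves the worst-case error by a factor of order $\ln m$. Tuning the step sizes cannot replace it. Neither can a fixed preconditioner $P$, because preconditioned GD on the points $z$ is GD on the points $P^{1/2}z$.

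The last assertion of Theorem 1 limits what an optimizer's norm says about its test error. Every fixed quadratic norm satisfies (1), however ill-conditioned it is. The norm of GD can be within any prescribed factor of the Euclidean norm and still give the worst possible rate, because it depends on the sample.

### 2.2 Early stopping

The distribution in Theorem 1 has exponentially small margin, and the theorem concerns only the limit. We can remove both restrictions at the cost of a constant factor.

**Theorem 2.** *Consider the squared hinge loss. There is an absolute constant $C$ such that, for $d\ge6$ and $n\ge Cd$, some finitely supported distribution on $\mathbb R^d$ has margin $\gamma\ge n^{-C}$ and satisfies*
$$\mathbb E\Big[\inf_\eta\ \inf_{0\le t\le\infty}\operatorname{err}(w_t)\Big]\ \ge\ \frac{d\ln m}{500\,n}.$$

With step size $1/L$, the standard bound $f(w_t)\le 1/(2\gamma^2t)$ shows that GD separates the sample once $t>n/\gamma^2$. The optimization problem in Theorem 2 is thus solved in polynomially many iterations. Even so, an oracle that selects the schedule and the stopping time by their test error cannot match (1).

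## 3 Construction of the hard datasets

The datasets contain two kinds of points. A frequent point of small norm, called a *clock*, pulls the iterate slowly until its own margin reaches 1. Rare points of large norm, called *faces*, act almost as hard constraints. As the clock runs, the iterate slides across the faces one after another.

When a face is absent from the sample, the iterate takes a detour through the corner formed by the two neighboring faces, and the detour takes extra time. We make successive faces so narrow that this delay exceeds all the time that would have remained. The clock then stops during the detour, with the absent face misclassified.

We describe the sliding by a one-dimensional model. A *template* consists of real numbers $(u_j,a_j,c_j,c_j')$ for $0\le j\le N$, with $a_j\ge0$ and $c'_j\ge c_j$. Let $H\ge2$ bound their absolute values. The running and final scores of face $j$ are
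$$S_j(s,B)=a_j+c_js-u_jB,\qquad F_j(B)=a_j+c_j'-u_jB .$$

Let $J\subseteq\{0,\dots,N\}$ be nonempty. A *$J$-path* is a continuous piecewise linear function $\beta:[0,1]\to\mathbb R$ with $\beta(0)=0$ that obeys the following rule: for all but finitely many $s$, we have $\beta'(s)=u_i$ for some $i$ maximizing $S_i(s,\beta(s))$ over $J$. We say that *$J$ exposes $j$ with gap $\Gamma$* if $a_j=0$ and some $J$-path satisfies
$$F_j(\beta(1))\ge\max_{i\in J}F_i(\beta(1))+\Gamma .$$

We now turn a template into data. Given $1\le k\le n$ and a small $\delta>0$, put
$$\varepsilon_1=\frac{\psi(\delta^2)}{8n},\qquad T_1=\frac{n}{\varepsilon_1^2\psi(\delta)},\qquad \varepsilon_2=\sqrt{\frac\delta{T_1}},\qquad T_2=\frac{n}{\varepsilon_2^2\psi(\delta)},\qquad\sigma_j=\delta(a_j+\delta).$$
Let $e_1,e_2,v_1,v_1',\dots,v_k,v_k'$ be orthonormal. The clocks are the points $\varepsilon_1e_1$ and $\varepsilon_2e_2$. For $1\le l\le k$, *block* $l$ consists of the faces
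$$z_{l,j}=\frac1{\sigma_j}\Big(v_l+\sqrt\delta\,u_jv'_l-\varepsilon_1(1+\delta c_j)e_1-\varepsilon_2\delta(c'_j-c_j)e_2\Big),\qquad 0\le j\le N.\tag{2}$$
All blocks share the clocks, which is what yields the sharp constant in Theorem 1. Write $\tau_t=\eta_0+\dots+\eta_{t-1}$.

**Lemma 1.** *There is an absolute constant $C_0$ such that the following holds for $0<\Gamma\le1$ and $0<\delta\le\Gamma^2H^{-C_0}$. Consider a training set of size $n$ that contains both clocks. Suppose each of its points is a clock, a face, or orthogonal to all the basis vectors above. Let $J_l$ index the faces of block $l$ that occur in it. If $J_l$ exposes $j$ with gap $\Gamma$, then for every admissible schedule,*
$$\langle w_t,z_{l,j}\rangle\le-1\qquad\text{whenever }\tau_t\ge T_2 .$$
*If $c'=c$, the same holds with the second clock and the coordinate $e_2$ deleted.*

The conclusion depends on which points occur, but not on their multiplicities. Theorems 1 and 2 follow by applying it to the two templates below.

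**Lemma 2.** *For every $N\ge4$, there are a template with $c'=c$ and a number $\Gamma\in(0,1]$ with the following property. If the least index $j\notin J$ satisfies $2\le j\le N-1$, and $j+1\in J$, then $J$ exposes $j$ with gap $\Gamma$.*

**Lemma 3.** *For every $N\ge4$, there is a template with $H=4N^2$ in which $\{0,\dots,N\}\setminus\{j\}$ exposes $j$ with gap $1/(32N^5)$, for every $2\le j\le N-1$.*

Lemma 3 avoids exponentially narrow faces. The length of the delay records which face was absent, and the second clock then moves that face past the iterate.

## 4 Conclusion

For smooth hinge-type losses, the implicit bias of GD gives no first-order improvement in worst-case error over choosing an arbitrary separator. Explicit margin maximization removes a logarithmic factor that step-size tuning cannot remove. For the squared hinge loss, early stopping cannot remove it either. As is usual for minimax lower bounds, our distributions depend on $n$. The proofs do not cover momentum, stochastic gradients, sample-dependent preconditioners, or step sizes above $2/L$.

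# Supplementary material

**Organization of the Appendix**

- A. Main proofs for the lower bounds
- B. Additional proof for the upper bound

## A Main proofs for the lower bounds

### A.1 Proof of Lemma 1

The idealized motion is a sweeping process in the sense of Moreau [17], and Step 5 uses the usual monotonicity argument for such processes. We work directly with the discrete iterates.

In this proof, $O(\cdot)$ hides a fixed power of $H$, and $C_0$ is taken large enough for the stated inequalities to hold. We have $\varepsilon_2\le\varepsilon_1\le\delta^2/(8n)$, $T_1\le T_2$, $\sigma_j\le1$ and $\|\sigma_jz_{l,j}\|\le2$. The orthogonal points do not affect the coordinates under study. We drop their terms from $f$, which leaves it convex and $L$-smooth.

**Step 1: the updates.** For $b\in\{1,2\}$, let $\phi_b=\varepsilon_b\langle w,e_b\rangle$. In block $l$, let $r=\langle w,v_l\rangle$ and $B=\langle w,v_l'\rangle/\sqrt\delta$. We omit the block index when no confusion can arise. By (2), the residual $\rho_j=\sigma_j(1-\langle w,z_{l,j}\rangle)$ is
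$$\rho_j=\phi_1-r+\delta Q_j,\qquad Q_j=\delta+a_j+c_j\phi_1+(c_j'-c_j)\phi_2-u_jB.\tag{3}$$
The coefficient $g_{j,b}$ of $\phi_b$ in $\rho_j$ lies in $[0,2]$.

Let $p_j$ and $\pi_b$ be the empirical frequencies of face $j$ and clock $b$. Put $\alpha_j=\eta_tp_j\psi(\rho_j/\sigma_j)/\sigma_j$. This is nonnegative, and it is positive only if $j\in J$ and $\rho_j>0$. One GD step gives
$$\Delta r=\sum_j\alpha_j,\qquad \Delta B=\sum_j\alpha_ju_j,\qquad \Delta\phi_b=\varepsilon_b^2\Big(\eta_t\pi_b\psi(1-\phi_b)-\sum_{l,j}\alpha_{l,j}\,g_{j,b}\Big).$$

Testing the second-moment matrix against $v_l$ gives $L\ge\sum_jp_j/\sigma_j^2$. Since $\psi(\rho)\le\rho_+$, every nonempty block satisfies
$$0\le\Delta r\le2\max_{j\in J}(\rho_j)_+ .\tag{4}$$
Empty blocks stay at zero. At least one face is present, so $L\ge1/n$ and $\eta_t\varepsilon_b^2\le1$.

**Step 2: the faces barely affect the clocks.** Define $\bar\phi_b$ by $\bar\phi_{b,0}=0$ and $\Delta\bar\phi_b=\eta_t\varepsilon_b^2\pi_b\psi(1-\bar\phi_b)$. The map $x\mapsto x+\eta_t\varepsilon_b^2\pi_b\psi(1-x)$ is nondecreasing, is 1-Lipschitz and fixes 1. Hence $\bar\phi_b$ is nondecreasing in time and stays in $[0,1]$. By induction,
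$$0\le\bar\phi_b-\phi_b\le2\varepsilon_b^2\sum_lr_l .$$

Suppose that $r_l\le4$ in all blocks at some time. Then $\bar\phi_b-\phi_b\le8k\varepsilon_1^2\le\delta^2$ and $|B|\le4H$, so $Q_j=O(1)$ and $\rho_j\le2-r$. By (4), the next value of $r$ is at most $r+2(2-r)_+\le4$. Thus, at all times,
$$0\le r\le4,\qquad |B|\le 4H,\qquad0\le\bar\phi_b-\phi_b\le\delta^2,\qquad\rho_j=\bar\phi_1-r+O(\delta).\tag{5}$$

If $\bar\phi_b<1-\delta$ at time $t$, then summing its increments gives $\bar\phi_b\ge\tau_t\varepsilon_b^2\psi(\delta)/n=\tau_t/T_b$. So in that case $\tau_t<T_b$. We also have $\bar\phi_2\le\varepsilon_2^2\tau_t$. Therefore
$$\tau_t\ge T_2\ \Longrightarrow\ \bar\phi_1,\bar\phi_2\ge1-\delta,\qquad\qquad\bar\phi_1<1-\delta\ \Longrightarrow\ \bar\phi_2\le\delta.\tag{6}$$

**Step 3: the sampled faces become almost hard constraints.** Let $R_t=\sum_{l,j}\alpha_{l,j}/\eta_t$, and let $t_0$ be the first time with $R_t\le\varepsilon_1$. Before $t_0$,
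$$\Delta\bar\phi_1\le\eta_t\varepsilon_1^2\le\varepsilon_1\sum_l\Delta r_l .$$
Hence $\bar\phi_1\le4k\varepsilon_1\le\delta$ up to time $t_0$. By (6), $t_0$ is finite and $\tau_{t_0}<T_2$. During this period, (5) gives $\rho_j\le\omega-r$ for some $\omega=O(\delta)$. Induction with (4) then gives $r_{t_0}\le2\omega=O(\delta)$.

At time $t_0$, the clocks and the faces each contribute at most $2\varepsilon_1$ to the gradient norm. This norm never increases along GD. Indeed, let $G,G'$ be consecutive gradients. Cocoercivity [14] gives $\langle G'-G,-\eta_tG\rangle\ge\|G'-G\|^2/L$, so
$$\|G'\|^2\le\|G\|^2+\Big(1-\frac2{\eta_tL}\Big)\|G'-G\|^2\le\|G\|^2 .$$
Thus $\|\nabla f(w_t)\|\le4\varepsilon_1$ for all $t\ge t_0$.

The $v_l$-coordinate of $-\nabla f$ is a sum of nonnegative terms, and is at least $\psi(\rho_j)/n$ for every $j\in J$. It follows that $\psi(\rho_j)\le\psi(\delta^2)/2$. Using also (4), we get
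$$\rho_j\le\delta^2\ \text{ for all } j\in J,\qquad\Delta r\le2\delta^2\qquad(t\ge t_0).\tag{7}$$

**Step 4: some sampled face is almost tight.** From now on, fix the block in the lemma and a time $t$ with $\tau_t\ge T_2$. By (5)–(7), $r_t\ge1-O(\delta)>r_{t_0}$. Let $t'\in[t_0,t)$ be the last step at which the block moved. At that step, some $i_*\in J$ had $\rho_{i_*}>0$.

Between times $t'$ and $t$, both $r$ and $B$ change by $O(\delta^2)$. Each $\phi_b$ decreases by at most $\delta^2$, by (5) and the monotonicity of $\bar\phi_b$. Since $g_{i_*,b}\in[0,2]$, at time $t$ we have
$$\rho_{i_*}\ge-O(\delta^2),\qquad\text{and hence}\qquad r_t=1+O(\delta).\tag{8}$$

**Step 5: the block follows the $J$-path.** Interpolate the iterates linearly to view $B$ as a function $B(s)$ of $s=r\in[0,r_t]$. On each step, its slope is a convex combination of the $u_h$ with $\alpha_h>0$. In particular, it is $H$-Lipschitz. Let $\beta$ be the $J$-path from the hypothesis.

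Take a sufficiently large $K=O(1)$. Let $s\in[K\delta,1-K\delta]$ be interior to a step, and exclude the finitely many exceptional points of $\beta$. This step occurs at or after $t_0$, and some residual there lies in $(0,\delta^2]$. By (5) and (7), $\bar\phi_1=s+O(\delta)<1-\delta$. Then (6) gives $\phi_2=O(\delta)$. So at this step,
$$Q_h=S_h(s,B(s))+O(\delta)\qquad\text{for all }h.$$

Let $i\in J$ be a maximizing face with $\beta'(s)=u_i$. If $\alpha_h>0$, then $\rho_h>0\ge\rho_i-\delta^2$, and (3) gives $Q_h\ge Q_i-\delta$. Thus
$$S_h(s,B(s))\ge S_i(s,B(s))-O(\delta),\qquad S_i(s,\beta(s))\ge S_h(s,\beta(s)).$$
Adding these inequalities gives $(u_h-u_i)(B(s)-\beta(s))\le O(\delta)$. Averaging over $h$ with weights proportional to $\alpha_h$ gives
$$\frac{d}{ds}\big(B(s)-\beta(s)\big)^2\le O(\delta).$$
We integrate, and use the Lipschitz bounds on the two end intervals. This yields $B_t=\beta(1)+O(\sqrt\delta)$.

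**Step 6: the exposed face is misclassified.** At time $t$ we have $\phi_1,\phi_2=1+O(\delta)$. Hence $Q_h=F_h(\beta(1))+O(\sqrt\delta)$ for every $h$. For the exposed face $j$, (3) and (8) give
$$\rho_j=\rho_{i_*}+\delta(Q_j-Q_{i_*})\ge\delta\big(\Gamma-O(\sqrt\delta)\big)\ge2\delta^2 .$$
Since $a_j=0$, we have $\sigma_j=\delta^2$. Therefore $\langle w_t,z_{l,j}\rangle=1-\rho_j/\sigma_j\le-1$.

If $c'=c$, no face involves $e_2$, and the proof applies with $\phi_2$ omitted. ∎

We also record that the data are separable. Let $w^\circ$ have $\phi_1=\phi_2=1$, and $r=2$, $B=0$ in every block. By (3), all residuals are negative. So all clocks and faces $z$ satisfy
$$\langle w^\circ,z\rangle\ge1,\qquad\|z\|\le2/\delta^2,\qquad\text{with }\ \|w^\circ\|\le2/\varepsilon_2+2\sqrt k.\tag{9}$$

### A.2 Proofs of Lemmas 2 and 3

**The common template.** Choose breakpoints $0=x_0<x_1<\dots<x_N=1$, and call $[x_{j-1},x_j]$ *cell* $j$. For $1\le j\le N$, set
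$$u_j=2N-j,\qquad a_j=0,\qquad c_j=-(x_1+\dots+x_{j-1}).$$
With $x=B/s$, we have $S_{j+1}-S_j=s(x-x_j)$. Thus, in the interior of cell $j$, the scores of faces $1,\dots,N$ increase strictly up to index $j$ and decrease strictly afterwards.

A path of slope $u$ satisfies $dx/d\ln s=u-x$. It therefore moves from $x$ to $x'$ in *log-time* $\ln\frac{u-x}{u-x'}$. Define
$$\Theta=\sum_{j=1}^N\ln\frac{u_j-x_{j-1}}{u_j-x_j},\qquad s_0=e^{-\Theta},\qquad u_0=0,\qquad a_0=4N^2s_0,\qquad c_0=-4N^2 .$$

Suppose that $0,1\in J$. Set $\beta=0$ on $[0,s_0]$, where face 0 has the largest score. After $s_0$, follow the best face of $J\setminus\{0\}$. That face is a piecewise constant function of $x$. Also, $dx/d\ln s\ge N-1$ while $x\le1$, and the paths used below stay in this range. Since $0\le\beta(s)\le2N(s-s_0)$,
$$S_1=-u_1\beta(s)\ge-4N^2(s-s_0)=S_0\qquad(s\ge s_0).\tag{10}$$
So $\beta$ is a $J$-path. When all faces are present, it crosses cell $j$ with slope $u_j$ and reaches $x=1$ exactly at $s=1$. We call this the *full path*.

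**The delay caused by an absent face.** Let $2\le j\le N-1$, and put
$$h=\frac{x_j-x_{j-1}}2,\qquad A=u_j-\frac{x_{j-1}+x_j}2\in[N,2N],\qquad W(y)=\ln\frac{y+h}{y-h}.$$
The full path crosses cell $j$ in log-time $W(A)$.

Suppose instead that $j\notin J$ and $j\pm1\in J$. Since $S_{j+1}-S_{j-1}=s(2x-x_{j-1}-x_j)$, the path has slope $u_j+1$ in the first half of the cell and $u_j-1$ in the second half. The crossing takes log-time
$$\ln\left(\frac{A+1+h}{A+1}\cdot\frac{A-1}{A-1-h}\right)=\ln\frac{(A^2-1-h)+hA}{(A^2-1-h)-hA}=W\Big(A-\frac{1+h}A\Big).$$
For $h<y\le A$ we have $-W'(y)=2h/(y^2-h^2)\ge2h/A^2$. The delay therefore satisfies
$$D_j:=W\Big(A-\frac{1+h}A\Big)-W(A)\ \ge\ \frac{2h}{A^3}\ \ge\ \frac{x_j-x_{j-1}}{8N^3}.\tag{11}$$

**Proof of Lemma 2.** Take $\lambda=1/(32N^2)$, $x_j=1-\lambda^j$ for $j<N$, and $c'=c$. Let $J$ and $j$ be as in the lemma. The $J$-path agrees with the full path until it enters cell $j$, which happens at some $s<1$.

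After leaving cell $j$, the full path has remaining log-time at most
$$\frac{\lambda^j}{N-1}\le\frac{\lambda^{j-1}}{16N^3}<\frac{\lambda^{j-1}(1-\lambda)}{8N^3}\le D_j .$$
So the $J$-path is still inside cell $j$ at $s=1$, that is, $\beta(1)\in(x_{j-1},x_j)$. There, $F_j$ strictly exceeds every other $F_i$ with $i\ge1$. It also exceeds $F_0$, by (10). There are finitely many sets $J$, so a common gap $\Gamma\in(0,1]$ exists. ∎

**Proof of Lemma 3.** Take $\lambda=1/(32N^5)$ and $x_1=1/4$. For $j=2,\dots,N-1$ in turn, choose $x_j\in(x_{j-1},x_{j-1}+\frac1{4N}]$ so that
$$D_j=(N-j)\lambda .$$
This is possible because $D_j$ is continuous in $x_j$, vanishes at the left endpoint, and is at least $N\lambda$ at the right endpoint by (11).

Then $x_{N-1}\le1/2$, so the full path spends log-time at least $1/(2N)>N\lambda$ in the last cell. For $1\le j\le N$, the point
$$y_j=N-(N-1)e^{(N-j)\lambda}$$
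lies in that cell, at log-time $(N-j)\lambda$ before $x=1$. Hence, if $2\le j\le N-1$ and only face $j$ is absent, the path ends at $\beta(1)=y_j$. We also have $y_j\in[1/2,1]$ and $y_{j+1}-y_j\ge2\lambda$.

Set $c'_0=c_0$, $c_1'=3N$, and $c'_{j+1}=c'_j-(y_j+y_{j+1})/2$ for $1\le j<N$. Then $c'\ge c$, and all entries of the template are at most $4N^2$ in absolute value. For $j\ge1$,
$$F_{j+1}(B)-F_j(B)=B-\frac{y_j+y_{j+1}}2 .$$
So at $B=y_j$, face $j$ beats every other face $i\ge1$ by at least $\lambda$. It beats face 0 by at least as much, because $F_0<0<F_1(y_j)$. ∎

### A.3 Proof of Theorem 1

We may assume that $m$ exceeds a large absolute constant. Set
$$k=\left\lfloor\frac{d-1}2\right\rfloor,\qquad N=\left\lfloor\frac m{\ln m}\right\rfloor-1,\qquad\Lambda=\ln m-2\ln\ln m,\qquad p=\frac\Lambda n .$$
Apply Lemma 1 to the template of Lemma 2, with one clock. This uses $2k+1\le d$ coordinates. Give each face probability $p$, for a total of $k(N+1)p\le k/d<1/2$. Give the remaining probability to the clock. The distribution is separable by (9).

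**The test error.** A given face is absent with probability $\nu=(1-p)^n$. Since $e^{-\Lambda}(1-\Lambda^2/n)\le\nu\le e^{-\Lambda}$,
$$\frac{\ln^2m}{2m}\le\nu\le\frac{\ln^2m}m .$$
Two given faces are both absent with probability $(1-2p)^n\le\nu^2$.

Fix a block, and let $X$ count its absent faces among $2,\dots,N-1$. Then $\mathbb EX\ge(\ln m)/4$ and $\operatorname{Var}X\le\mathbb EX$. By Chebyshev's inequality, $\Pr[X=0]\le4/\ln m$.

The probability that face 0 or face 1 is absent, or that two consecutive faces are absent, is at most $2\nu+N\nu^2=O(\ln^3m/m)$. The clock is absent with probability at most $2^{-n}$.

Outside these events, Lemmas 1 and 2 give a face of this block that $w_\infty$ misclassifies under every admissible schedule. Summing over the blocks,
$$\mathbb E\Big[\inf_\eta\operatorname{err}(w_\infty)\Big]\ge kp\Big(1-O\Big(\frac1{\ln m}\Big)\Big)\ge\frac{k(\Lambda-C)}n .$$

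**The norm.** Suppose that the clock is sampled. If no face is sampled, then $w_\infty$ is a positive multiple of $e_1$, and $P=I$ works.

Otherwise (5) applies, so $\phi_1\le1$ at all times. The limit has zero loss, so it has $\phi_1=1$. Thus $w_\infty=e_1/\varepsilon_1+v$ with $v\perp e_1$, and $\|v\|\le5\sqrt k$ by (5).

Let $U=I-\varepsilon_1ve_1^{\mathsf T}$. Then $\|U-I\|\le\delta^2$ and $Uw_\infty=e_1/\varepsilon_1$. Every $w$ that satisfies the clock's margin constraint has
$$\|Uw\|\ge\langle Uw,e_1\rangle=\langle w,e_1\rangle\ge1/\varepsilon_1=\|Uw_\infty\| .$$
Since $w_\infty$ satisfies all the margin constraints, it equals $w_P$ for $P=(U^{\mathsf T}U)^{-1}$. The condition number of $P$ is at most $\big(\frac{1+\delta^2}{1-\delta^2}\big)^2$, which is at most $\kappa$ for small enough $\delta$. ∎

### A.4 Proof of Theorem 2

Again assume that $m$ is large. Set $k=\lfloor(d-4)/2\rfloor\ge d/7$ and $N=\lfloor\sqrt m\rfloor$. Define $p$ by $(1-p)^n=\nu:=1/(2N)$, so that
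$$\frac{\ln m}{4n}\le p\le\frac{\ln (2N)}n .$$
Apply Lemma 1 to the template of Lemma 3, with $\delta=\Gamma^2H^{-C_0}$.

To handle early iterates, take two further orthonormal vectors $e_3,e_4$, orthogonal to the rest, and add the points
$$z^+=\mu e_3,\qquad z^-=\mu(e_4-e_3),\qquad\text{where }\mu^2=\frac1{10T_2}.$$
In total we use $2k+4\le d$ coordinates. Give $z^+$ probability $1/4$, give $z^-$ probability $1/32$, and give each face probability $p$. For large $m$, the faces have total probability at most $1/32$. Split the remainder equally between the two clocks.

**The margin.** For the squared hinge loss, each of $\delta,\varepsilon_1,\varepsilon_2,\mu$ is at least $n^{-O(1)}$. The vector $w^\circ+(e_3+2e_4)/\mu$ has inner product at least 1 with every point of the support. By (9), $\gamma\ge n^{-C}$.

Let $\pi_\pm$ be the empirical frequencies of $z^\pm$. Let $\mathcal E$ be the event that both clocks are sampled and $\pi_+\ge4\pi_-$. Since $\mathbb E[\pi_+-4\pi_-]=1/8$, Hoeffding's inequality gives $\Pr[\mathcal E]\ge15/16$ for large $n$. In the next two parts we work on $\mathcal E$, with any admissible schedule.

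**Iterates with $\tau_t<T_2$.** Put $\xi_\pm=\langle w,z^\pm\rangle$. While $|\xi_\pm|\le1/4$, the updates are
$$\Delta\xi_+=\eta_t\mu^2\big[\pi_+(1-\xi_+)-\pi_-(1-\xi_-)\big],\qquad\Delta\xi_-=\eta_t\mu^2\big[2\pi_-(1-\xi_-)-\pi_+(1-\xi_+)\big].$$
Both are at most $\frac52\eta_t\mu^2$ in absolute value. By induction, $|\xi_\pm|\le\frac52\mu^2\tau_t\le\frac14$ whenever $\tau_t<T_2$. In this range,
$$\Delta\xi_-\le\eta_t\mu^2\big(\tfrac52\pi_--\tfrac34\pi_+\big)\le0 .$$
So $\xi_-\le0$, and $\operatorname{err}(w_t)\ge1/32\ge kp$.

**Iterates with $\tau_t\ge T_2$.** Call a block *good* if exactly one of its faces is absent and that face has index in $\{2,\dots,N-1\}$. Let $Y\le k$ count the good blocks. By Lemmas 1 and 3, $\operatorname{err}(w_t)\ge pY$ for all these iterates and for their limit.

**Combining the two ranges.** On $\mathcal E$, every iterate under every admissible schedule has error at least $pY$. A block is good with probability at least
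$$(N-2)(\nu-N\nu^2)=\frac{N-2}{4N}\ge\frac18 .$$
Therefore
$$\mathbb E\Big[\inf_\eta\inf_t\operatorname{err}(w_t)\Big]\ge kp\Big(\frac18-\frac1{16}\Big)\ge\frac{d\ln m}{448\,n}.\qquad∎$$

## B Additional proof for the upper bound

### B.1 Proof of Proposition 1

Let $k=\lfloor(d-1)/2\rfloor\ge d/4$. We use the following consequence of the upper bound theorem [18]: for $s$ points in general position in $\mathbb R^{d-1}$, at most $2\binom sk$ oriented hyperplanes pass through $d-1$ of the points and have none of them on their open negative side.

**Counting error sets.** Take $M\ge d$ points with $\langle w^\circ,z_i\rangle>0$. Rescale them into the affine space $\langle w^\circ,z\rangle=1$, which has dimension $d-1$. Let $\mathcal F$ be the family of nonempty proper index sets of the form $\{i:\langle w,z_i\rangle\le0\}$. Each such set is strictly separated from its complement by an affine hyperplane. This remains true after a small perturbation of the points into general position.

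For $E\in\mathcal F$, consider the affine functions that are nonpositive on $E$ and nonnegative on the other points. They form a nonzero pointed cone. An extreme ray of this cone gives an oriented hyperplane through $d-1$ of the points. The set $E$ consists of the points on its open negative side, together with some of those $d-1$ points. So at most $2^{d-1}$ sets $E$ give the same oriented hyperplane.

Keep each point independently with probability $q$. With probability at least $q^{d-1}(1-q)^{|E|}$, all $d-1$ points on the hyperplane are kept and no point on its open negative side is kept. The expected number of oriented hyperplanes with this property is at most $2\binom Mkq^k$. Hence
$$\sum_{E\in\mathcal F}(1-q)^{|E|}\le(2/q)^d\binom Mk.\tag{12}$$

**The ghost sample.** Let $g=\lceil\ln m\rceil$ and $M=gn$, and extend the sample to $M$ independent points. Let $Z$ be the supremum in the proposition. Fix $\zeta>0$ and put $K=\lfloor\zeta(M-n)\rfloor$. Suppose first that $K\ge1$.

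A binomial variable has a median at least the floor of its mean. So if $Z>\zeta$, then with conditional probability at least $1/2$ some $E\in\mathcal F$ has $|E|\ge K$ and avoids the first $n$ points.

By exchangeability, we may condition on the $M$ points and treat the sample as a uniformly random $n$-subset of them. A given $E$ avoids it with probability at most $(1-1/g)^{|E|}\le e^{-|E|/g}$. Apply (12) with $1-q=e^{-1/g^2}$, so that $q\ge1/(2g^2)$. This gives
$$\Pr[Z>\zeta]\le2e^{-K(1/g-1/g^2)}(4g^2)^d\binom Mk\le2e\,(4g^2)^d(4egm)^k\,e^{-\zeta n(1-1/g)^2}.$$
If $K=0$, the last expression exceeds 1, so the bound holds for all $\zeta>0$. Integrating the minimum of this bound and 1 over $\zeta$ yields
$$\mathbb EZ\le\frac{k\ln m+O(d\ln g)}{n(1-1/g)^2}=\frac{k\ln m+O(d\ln\ln m)}n.\qquad∎$$
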